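\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\gsp}{\gamma_{\mathrm{SP}}}

\title{\LARGE\bf Almost Sure Consensus Rates on Large Sparse Activity Driven Networks: Rare Passive Nodes and a Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the almost sure rate of consensus on the sparse activity driven network, in which each snapshot contains at most one star. We let the number $n$ of nodes tend to infinity, keeping the star size and the switching period fixed and the ratio of the largest to the mean activity bounded. The rate is given by a max--min formula with two terms. One depends on the limiting distribution of the activities. The other shows that $n^\theta$ nodes of low activity, with $\theta<1$, can change the rate by an amount that varies continuously with $\theta$. We deduce that the true exponent is asymptotically at most twice the one given by the spectral bound of Ogura, Tagawa, and Masuda, and we give an example attaining the factor two.
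\end{abstract}

\section{Introduction}

The speed of consensus over a randomly switching network is usually estimated from the expected decrease of the squared disagreement in one step~\cite{Hatano,Boyd}. Ogura, Tagawa, and Masuda~\cite{Ogura} applied this method to the activity driven network~\cite{Perra}, in which nodes initiate contacts at different rates. For the sparse version of the model they obtained an easily computed bound $\gsp$ on the decay rate. We ask how much faster than this bound the protocol can actually converge.

Several notions of rate have been studied. Zino, Rizzo, and Porfiri~\cite{Zino} analyze the mean-square rate of a discrete-time protocol on activity driven networks by a perturbation method. Bajovi\'c et al.~\cite{Bajovic} find the exact decay rate of the probability that the disagreement exceeds a fixed threshold. That rate is determined by rare disconnected histories and does not involve the averaging weights. The rate observed along a single long run is instead a Lyapunov exponent of a random matrix product~\cite{Fagnani,Gerencser}, for which formulas are available only in special models (see, e.g.,~\cite{Crane}).

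We compute this exponent for large sparse activity driven networks with fixed star size, fixed switching period, and bounded relative activities. The answer is not a function of the limiting activity distribution alone. For example, with pairwise contacts and a long switching period, $n^\theta$ nearly passive nodes have no effect on the limiting exponent up to a threshold close to $\theta=1/2$, and lower it continuously beyond the threshold. The bound $\gsp$, on the other hand, loses half of its exponent as soon as two such nodes are present. We prove that a factor of two is the largest possible loss in this limit.

The first term of our formula has known antecedents. It is a multitype form of the free energy of a polymer on a tree~\cite{Spohn}, which Cook and Derrida~\cite{Cook} used to predict Lyapunov exponents of large sparse random matrices. The single-type expression also governs kinetic equations~\cite{Kolesko}, where the population is infinite from the outset. Branching descriptions of averaging processes were used in~\cite{CDSZ,Caputo} to find mixing times. Here time tends to infinity before $n$ does, so we need estimates that are uniform over all states. The second term, which accounts for a vanishing fraction of the nodes, has to our knowledge no counterpart in these works.

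Section~\ref{sec:setting} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:branch} develops a branching approximation, which we use in Section~\ref{sec:proof} to prove matching upper and lower bounds. Section~\ref{sec:example} presents the extremal example.

\subsection{Mathematical Preliminaries}

We write $\one$ for the all-one vector, $e_j$ for the unit vectors, $\norm{\cdot}$ for the Euclidean norm, and $\Pi$ for the orthogonal projection onto $\one^\perp$. For $r>0$ and a nonempty set $D$ of nodes, let
\[
[x]_{r,D}=\Bigl(\frac1{|D|}\sum_{i\in D}|x_i|^r\Bigr)^{1/r}.
\]
We omit $D$ when it contains all nodes. The vector $x_D$ equals $x$ on $D$ and zero elsewhere. Positive constants $C,c$ may depend on the model parameters and on the exponents in use, but not on $n$, the time, or the state. Subscripts, as in $C_t$, indicate further dependence.

We use three classical inequalities. Let $1<q\le2$. Independent centered random variables satisfy $E|\sum X_v|^q\le2\sum E|X_v|^q$~\cite{Bahr}. A bounded martingale with paths of finite variation satisfies
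\begin{equation}\label{eq:bdg}
E|M_t-M_0|^q\le C\,E\sum_{s\le t}|M_s-M_{s-}|^q
\end{equation}
by the Burkholder--Davis--Gundy inequality. Finally, let $Q(X,b)=\sup_yP(y\le X\le y+b)$. For independent $X_v$ and $0<b_v\le b$, the Kolmogorov--Rogozin inequality~\cite{Esseen} states that
\begin{equation}\label{eq:kr}
Q\Bigl(\sum X_v,b\Bigr)\le Cb\Bigl(\sum b_v^2\bigl(1-Q(X_v,b_v)\bigr)\Bigr)^{-1/2}.
\end{equation}

\section{Problem Setting}\label{sec:setting}

In this section, we recall the model of~\cite[Section~III]{Ogura} and evaluate its spectral bound for large networks.

\subsection{Sparse Activity Driven Network}

\begin{definition}[\cite{Ogura}]
Let $1\le m<n$ and $0<a_1\le\dots\le a_n$ with $\sum a_i\le1$. The snapshots $G_0,G_1,\dots$ are independent graphs on $\{1,\dots,n\}$. With probability $a_i$, a snapshot is a star with center $i$ and a uniformly chosen set of $m$ leaves. With the remaining probability it has no edges.
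\end{definition}

Let $\bar a=n^{-1}\sum a_i$ and $\alpha_i=a_i/\bar a$. We consider sequences of networks satisfying the following condition.

\begin{assumption}\label{as}
The integer $m$ is fixed, and $\alpha_n\le\alpha_+$ for a constant $\alpha_+$. As $n\to\infty$, the empirical distribution of the $\alpha_i$ converges weakly to a distribution $F$, and the set
\[
\{(\log i/\log n,\ \alpha_i):1\le i\le n\}
\]
converges in the Hausdorff metric to a compact set $\mathcal P$.
\end{assumption}

Given the bound $\alpha_+$, both limits exist along a subsequence, so they involve no loss of generality. A point $(\theta,\alpha)\in\mathcal P$ records that a node of rank $n^{\theta+o(1)}$ has relative activity close to $\alpha$. The distribution $F$ has mean one, and we let $\alpha_-$ be the minimum of its support.

\subsection{Consensus Protocol}

Each snapshot lasts for a time $\Delta t>0$ that does not depend on $n$. If $L_k$ is the Laplacian of $G_k$, the sampled states obey
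\[
z_{k+1}=e^{-\Delta tL_k}z_k .
\]
Let $L_\star$ be the Laplacian of the star with center $0$ and leaves $1,\dots,m$, and put $w=e^{-\Delta tL_\star}$. This matrix is symmetric, stochastic, and invertible, and its smallest entry $\omega$ is positive. We set
\[
h_i=1-\sum_{j=0}^m w_{ij}^2,\qquad i=0,1.
\]

\subsection{Spectral Bound}

Let $\gsp$ be the second largest eigenvalue of $E[e^{-2\Delta tL_k}]$. The bound in~\cite{Ogura} is
\begin{equation}\label{eq:otm}
P\Bigl(\sup_{k\ge K}\norm{\Pi z_k}^2\ge\epsilon\Bigr)\le\epsilon^{-1}\norm{\Pi z_0}^2\gsp^K
\end{equation}
for all $K$ and $\epsilon>0$. Taking $\epsilon=K^2\gsp^K$ and applying the Borel--Cantelli lemma, we obtain
\begin{equation}\label{eq:otmas}
\limsup_{k\to\infty}\norm{\Pi z_k}^{2/k}\le\gsp\quad\text{almost surely.}
\end{equation}

\begin{proposition}\label{prop:gsp}
There is $\alpha_*\in[\alpha_1,\alpha_2]$ such that
\[
-\log\gsp=\bar a\,(mh_1+\alpha_*h_0+o(1)).
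\]
\end{proposition}

\begin{proof}
Let $M_i$ be the mean of $e^{-2\Delta tL_k}$ given that the center is $i$. The symmetric matrix $I-M_i$ annihilates $\one$ and commutes with all permutations fixing $i$. Hence it equals $c_1\Pi+c_2\Pi e_ie_i^\top\Pi$ for some $c_1,c_2$. Its $(i,i)$ entry is $h_0$ and its trace is $h_0+mh_1$, which gives $nc_1\to mh_1$ and $c_2\to h_0>0$. Thus, for large $n$, we have $1-\gsp=\bar a(nc_1+c_2\alpha_*)$, where $\alpha_*$ is the minimum of $\sum\alpha_ix_i^2$ over unit vectors $x\perp\one$. Interlacing gives $\alpha_*\in[\alpha_1,\alpha_2]$, and $\bar a\le1/n$ allows us to pass to the logarithm.
\end{proof}

\section{Almost Sure Convergence Rate}\label{sec:main}

In this section, we state the formula for the rate and compare it with $\gsp$. For $r>0$, define
\[
d_r(\alpha)=\alpha(1-w_{00}^r)+m(1-w_{11}^r),\quad \delta(r,\alpha)=\frac{d_r(\alpha)}r,
\]
and put $\delta(0,\alpha)=-\alpha\log w_{00}-m\log w_{11}$. The function $\delta$ is positive and continuous. It decreases in $r$ and increases in $\alpha$.

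For $1\le q\le2$, let $K_q$ be the integral operator on $L^2(F)$ with kernel
\[
K_q(\alpha,\beta)=m w_{01}^q(\alpha+\beta)+m(m-1)w_{12}^q,
\]
where the last term is absent if $m=1$. This operator has rank at most two. Regarding $d_q$ as a multiplication operator, we set $H_q=d_q-K_q$ and
\[
g(q)=\min\operatorname{spec}H_q,\qquad \ell(q)=\min_{(\theta,\alpha)\in\mathcal P}\delta(q\theta,\alpha).
\]
Both functions are continuous. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, fix $\Delta t>0$, and define
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{1\le q\le2}\ \min\Bigl\{\frac{g(q)}q,\ \ell(q)\Bigr\}.
\end{equation}
For every $\epsilon>0$, all sufficiently large $n$, and every $z_0$ with $\Pi z_0\ne0$, almost surely
\[
e^{-(\Lambda+\epsilon)\bar ak}\le\norm{\Pi z_k}\le e^{-(\Lambda-\epsilon)\bar ak}
\]
for all sufficiently large $k$.
\end{theorem}

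The product $q\theta$ has a simple interpretation. A single node affects $[x]_q$ only when its value is about $n^{1/q}$ times the typical one. Within a group of $n^\theta$ nodes, this is the size at which a single value affects the power mean of order $q\theta$.

We record some properties of $g$. Let $S_i(q)=1-\sum_jw_{ij}^q$, so that $H_q1=\alpha S_0(q)+mS_1(q)$. Since the kernel $K_q$ is symmetric and nonnegative, $\langle f,H_qf\rangle\ge\int(H_q1)f^2\,dF$. Testing also with $f=1$ and with indicators of neighborhoods of $\alpha_-$, we obtain
\begin{equation}\label{eq:g}
mS_1(q)\le g(q)\le\min\{S_0(q)+mS_1(q),\ d_q(\alpha_-)\}.
\end{equation}
In particular, $g(1)=0$, $g(q)>0$ for $q>1$, and $\Lambda>0$.

\begin{corollary}\label{cor:two}
Fix $m$, $\Delta t$, $\alpha_+$, and $\epsilon>0$. For all sufficiently large $n$, all activities with $a_n\le\alpha_+\bar a$, and every $z_0$ with $\Pi z_0\neq0$,
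\[
\liminf_{k\to\infty}\norm{\Pi z_k}^{2/k}\ge\gsp^{\,2+\epsilon}\quad\text{almost surely.}
\]
The constant $2$ cannot be lowered, already for $m=1$, $\Delta t=2$, and $\alpha_+=2$.
\end{corollary}

\begin{proof}
A sequence of counterexamples would have a subsequence satisfying Assumption~\ref{as}. We show in the appendix that
\begin{equation}\label{eq:star}
S_0(q)+mS_1(q)\le qmh_1,\qquad1\le q\le2.
\end{equation}
Hence $\Lambda\le mh_1$ by \eqref{eq:g}, and Theorem~\ref{thm:main} and Proposition~\ref{prop:gsp} give a contradiction. Sharpness is shown in Section~\ref{sec:example}.
\end{proof}

Since \eqref{eq:otm} implies \eqref{eq:otmas}, no argument can replace $\gsp$ in \eqref{eq:otm} by a number below $\gsp^{2+\epsilon}$ for these networks, even at the price of a prefactor depending on $n$.

\section{Branching Approximation}\label{sec:branch}

In this section, we describe the dynamics over bounded time intervals by a branching process.

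\subsection{Coupling}

We pass to continuous time. Let stars with center $i$ and uniformly chosen leaves arrive at Poisson rate $\alpha_i$. A star $S$ acts instantaneously by the matrix $W_S$ that applies $w$ to its nodes. Let $\Phi=\Phi_t$ be the product of these matrices up to time $t$. The sequence of stars has the law of the sequence of nonempty snapshots. By the law of large numbers, $k$ snapshots correspond to a time asymptotic to $\bar ak$.

The matrix $\Phi$ is doubly stochastic, and $\Phi^\top$ has the same law by time reversal. Stars containing a given node arrive at rate at most $C$, and stars containing two given nodes at rate at most $C/n$. We call the support $U_j$ of $\Phi e_j$ the \emph{cluster} of $j$.

By Assumption~\ref{as}, there is a law $\mu_n$ of a pair $(\beta,J)$ such that $\beta$ has law $F$, $J$ is a uniform node, and $E|\beta-\alpha_J|\to0$. Consider particles $v$ with weights $A_v$ and labels $(\beta_v,J_v)$, starting from one root of weight one. The particles split independently as follows.
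\begin{enumerate}
\item At rate $\beta_v$, particle $v$ acts as a center. It creates $m$ leaves with independent labels of law $\mu_n$.
\item At rate $m$, it acts as a leaf. It creates a center with label law $\beta\,d\mu_n$ and $m-1$ leaves with label law $\mu_n$, all independent.
\end{enumerate}
In both cases, the weight of $v$ is shared among the $m+1$ particles according to the row of $w$ corresponding to $v$. Given the activity $\beta\in[0,\alpha_+]$ of the root, the law of the weights does not depend on $n$. The logarithm of the root's weight $\sigma_t$ is a compound Poisson process, and
\begin{equation}\label{eq:sigma}
E\sigma_t^r=e^{-td_r(\beta)},\qquad -t^{-1}\log\sigma_t\to\delta(0,\beta).
\end{equation}
The convergence is in probability, uniformly in $\beta$.

\begin{lemma}\label{lem:couple}
Fix $t>0$.

(a) For $i\ne j$, we have $P(U_i\cap U_j\ne\emptyset)\le C_t/n$.

(b) For every $x$, probability vector $\pi$, and functions $f_i:\mathbb R\to[0,1]$, the variance of $\sum\pi_if_i((\Phi x)_i)$ is at most $\max_i\pi_i+C_t/n$.

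(c) If the root has label $(\beta,j)$, the processes can be coupled so that the $J_v$ are distinct and $\Phi e_j=\sum_vA_ve_{J_v}$, except with probability $t|\beta-\alpha_j|+o(1)$, uniformly in $\beta$ and $j$.
\end{lemma}

\begin{proof}
Clusters and particle populations are dominated by a pure birth process in which every individual has $m$ children at a constant rate. Its size at time $t$ has finite moments independent of $n$. Two disjoint clusters first intersect when a star meets both, which occurs at rate at most $C|U_i||U_j|/n$. This proves (a). Apart from such stars, two columns of $\Phi$ have the transition rates of two independent columns. The same therefore holds for rows after time reversal. Thus the covariances in (b) are at most $C_t/n$, which proves (b).

For (c), domination allows us to restrict attention to a bounded number of splits. Stars that meet the cluster twice, and splits that repeat a node, then have total rate $O(1/n)$. Up to errors $O(1/n)$, a node $i$ of the cluster is a center at rate $\alpha_i$, with independent uniform leaves. It is a leaf at rate $m$, with center $l$ chosen with probability $\alpha_l/n$ and the other leaves uniform. These are the splitting rules with $\alpha_J$ in place of $\beta$. The replacement changes the law of a new center by $o(1)$ in total variation. It changes the splitting rate of $v$ by $|\beta_v-\alpha_{J_v}|$, which has mean $o(1)$ unless $v$ is the root.
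\end{proof}

By transposition, (c) also approximates the law of $(\Phi x)_j$ by that of $\sum_vA_vx_{J_v}$ in total variation, uniformly in $x$.

\subsection{Estimates for the Weights}

\begin{lemma}\label{lem:upper}
Let $1<q\le2$. The following hold at time $t$.

(a) If the root has activity at least $\alpha_-$, then
\[
E\sum_vA_v^q\le C(1+t)e^{-tg(q)}.
\]

(b) If the root has label law $\mu_n$ and $y\perp\one$, then
\[
E\Bigl|\sum_vA_vy_{J_v}\Bigr|^q\le C(1+t)^4e^{-tg(q)}[y]_q^q .
\]
\end{lemma}

\begin{proof}
Let $H_q$ act on functions of labels by the same formula, and let $\norm{\cdot}_p$ be the norm of $L^p(\mu_n)$. By the splitting rules, $E\sum_vA_v^qf(\beta_v,J_v)$ is the value at the root's label of
\begin{equation}\label{eq:duhamel}
e^{-tH_q}f=e^{-td_q}f+\int_0^te^{-(t-s)d_q}K_qe^{-sH_q}f\,ds.
\end{equation}
We have $|K_qf|\le C\norm f_2$ pointwise, $\norm{e^{-sH_q}1}_2\le e^{-sg(q)}$, and $d_q(\alpha_-)\ge g(q)$. Taking $f=1$ proves (a).

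The symmetric operator $H_1$ annihilates constants, so it preserves functions of mean zero. Such functions satisfy $\langle f,K_1f\rangle=0$, and hence $\norm{e^{-sH_1}f}_2\le e^{-sd_1(\alpha_-)}\norm f_2$. For $p\ge2$, equation \eqref{eq:duhamel} now gives
\[
\norm{e^{-sH_1}f}_p\le C(1+s)e^{-sd_1(\alpha_-)}\norm f_p .
\]
By duality this also holds for $p=q$, since centering a test function costs at most a factor two. Take $f(\beta,J)=y_J$ and $f_s=e^{-sH_1}f$. As $qd_1(\alpha_-)\ge d_q(\alpha_-)\ge g(q)$, we obtain
\begin{equation}\label{eq:mean}
\norm{f_s}_q^q\le C(1+s)^2e^{-sg(q)}[y]_q^q.
\end{equation}

The process $M_s=\sum_vA_v(s)f_{t-s}(\beta_v,J_v)$ is a bounded martingale with $M_t=\sum_vA_vy_{J_v}$. When $v$ splits, the jump is at most $A_v$ times the sum of $|f_{t-s}|$ over $v$ and its new children. The splitting rates are bounded, and the children's labels have densities at most $\alpha_+$ with respect to $\mu_n$. Therefore \eqref{eq:bdg} and the symmetry of $H_q$ give
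\[
E|M_t|^q\le C\norm{f_t}_q^q+C\int_0^t\norm{e^{-sH_q}1}_\infty\norm{f_{t-s}}_q^q\,ds.
\]
Part (a) and \eqref{eq:mean} complete the proof.
\end{proof}

For lower bounds, we need particles whose labels have not yet influenced the process. Give each particle a clock of rate $\alpha_++m$. When it rings, the particle acts as a leaf, acts as a center, or does nothing, with probabilities proportional to $m$, $\beta_v$, and $\alpha_+-\beta_v$. Call a particle \emph{fresh} if its label was drawn from $\mu_n$ and its clock has not rung. Conditionally on everything else, the labels of the fresh particles are independent with law $\mu_n$.

With probability at least $c$, any particle has a fresh descendant one time unit later that carries at least $\omega^2$ times its initial weight. Indeed, it suffices that the particle acts as a leaf, the new center acts as a center, and the clock of one of the resulting leaves stays silent. Moreover, the population tends to infinity, because every particle splits at rate at least $m$. As the number of splits in a fixed time is tight, we obtain the following property.

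\smallskip
\noindent(F) \emph{For all $N$ and $\epsilon>0$, there are $u,b>0$ such that, with probability at least $1-\epsilon$, a particle of any label and weight $A$ has at least $N$ fresh descendants of weight at least $bA$ a time $u$ later.}
\smallskip

The proof of the next lemma uses the standard additive martingale of a branching random walk~\cite{Biggins}.

\begin{lemma}\label{lem:lower}
Let $1<q\le2$ and $\lambda>\max_{1\le p\le q}g(p)/p$. For all $N$ and $\epsilon>0$, there are arbitrarily large $t$ such that, for every root label,
\[
P\Bigl(\sum_{v\text{ fresh at }t}\min\{1,e^{\lambda t}A_v\}^q\ge N\Bigr)\ge1-\epsilon .
\]
\end{lemma}

\begin{proof}
First let the root be fresh, and put
\[
\chi_s(p)=\log E\sum_{v\text{ fresh at }s}A_v^p.
\]
The observation preceding (F) shows that
\[
c\langle1,e^{-(s-1)H_p}1\rangle\le e^{\chi_s(p)}\le e^{-sg(p)}.
\]
For a bounded unit vector $f\in L^2(F)$, positivity of the semigroup and Jensen's inequality give
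\[
\norm f_\infty^2\langle1,e^{-sH_p}1\rangle\ge\langle f,e^{-sH_p}f\rangle\ge e^{-s\langle f,H_pf\rangle}.
\]
Bounded functions are dense, so $\chi_s(p)/s\to-g(p)$. The convergence is uniform on $[1,q]$, since $\chi_s$ is monotone and $g$ is continuous. As $g(1)=0<g(q)$, we can fix $s$ so that the smooth function $\chi=\chi_s$ has the following property: the smallest minimizer $p_*$ of $\chi(p)/p$ on $[1,q]$ satisfies $p_*>1$ and $\chi(p_*)/p_*>-\lambda s$.

Let generation $k+1$ consist of the particles fresh at time $(k+1)s$ that belong to or descend from generation $k$, with the root as generation zero. These generations form a single-type branching random walk. The sum $Z_k(p)$ of $A_v^p$ over generation $k$ has mean $e^{k\chi(p)}$.

Take $1<p_1<p_2<p_*$ and $\kappa=p_*/p_2$. By the inequality of~\cite{Bahr}, the $k$th increment of the martingale $e^{-k\chi(p_2)}Z_k(p_2)$ has $\kappa$th moment at most a constant times $e^{k(\chi(p_*)-\kappa\chi(p_2))}$. The exponent is negative, so the martingale is bounded in $L^\kappa$. It therefore exceeds $1/2$ with probability at least some $2c_0>0$, for every $k$. Also, $Z_k(p_1)\le e^{k\chi(p_1)}/c_0$ with probability at least $1-c_0$. When both events occur, convexity of $\log Z_k$ gives
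\[
\frac{\log Z_k(q)}k\ge\chi(p_2)+(q-p_2)\frac{\chi(p_2)-\chi(p_1)}{p_2-p_1}-O(1/k).
\]
As $p_1,p_2\to p_*$, the main term tends to $q\chi(p_*)/p_*$, because either $p_*=q$ or $\chi'(p_*)=\chi(p_*)/p_*$. Thus, for suitable $p_1,p_2$ and some $\lambda'<\lambda$,
\[
P\bigl(Z_k(q)\ge e^{-q\lambda'sk}\bigr)\ge c_0\quad\text{for all large }k.
\]

For an arbitrary root, use (F) to start many independent copies of this process at a time $u$, with weights at least $b$. With enough copies, at least $N$ of them satisfy the last event, with overall probability at least $1-\epsilon$. For large $k$, each of these contributes at least one to the sum in the lemma at $t=u+sk$.
\end{proof}

\section{Matching Bounds}\label{sec:proof}

In this section, we prove two propositions under Assumption~\ref{as}. By the time change of Section~\ref{sec:branch}, they together imply Theorem~\ref{thm:main}. Both proofs combine a power mean over all nodes with power means of lower order over the least active nodes.

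\subsection{Upper Bound on the Disagreement}

\begin{proposition}
Let $0<\lambda<\Lambda$. For large $n$ and every $x\perp\one$, almost surely $\limsup_{t\to\infty}t^{-1}\log\norm{\Phi_tx}\le-\lambda$.
\end{proposition}

\begin{proof}
Let $q>1$ attain the maximum in \eqref{eq:Lambda}. Let $R=\{i:\alpha_i<\alpha_--\eta_n\}$, where $\eta_n\to0$ so slowly that $|R|=o(n)$. We claim that, for fixed $t$, large $n$, and all $x\perp\one$,
\begin{equation}\label{eq:bulk}
E[\Phi x]_q^q\le C(1+t)^4e^{-tg(q)}[x]_q^q+3[x_R]_q^q.
\end{equation}

To prove this, normalize $[x]_q=1$ and let $B=\{i:|x_i|>L\}$ for some $L\ge1$. Then $|B|\le nL^{-q}$, and the average $b$ of the entries of $x_B$ satisfies $|b|\le L^{1-q}$. The vector $y=x-x_B+b\one$ is orthogonal to $\one$, has entries bounded by $L+1$, and satisfies $[y]_q\le2$. Lemmas~\ref{lem:couple}(c) and~\ref{lem:upper}(b) give
\[
E[\Phi y]_q^q\le C(1+t)^4e^{-tg(q)}+o(1).
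\]
Let $I_j$ indicate that $U_j$ meets the cluster of another node of $B$. Applying Jensen's inequality at the nodes that lie in several of these clusters, we obtain
\[
[\Phi x_B]_q^q\le\frac1n\sum_{j\in B}|x_j|^q\Bigl(\sum_i\Phi_{ij}^q+I_j\Bigr).
\]
Lemma~\ref{lem:couple}(a) gives $EI_j\le C_tL^{-q}$. The sum $\sum_i\Phi_{ij}^q$ is at most one. For $j\notin R$, its mean is at most $C(1+t)e^{-tg(q)}+o(1)$, by Lemmas~\ref{lem:couple}(c) and~\ref{lem:upper}(a) with root activity $\max\{\alpha_j,\alpha_-\}$. Since
\[
[\Phi x]_q^q\le3\bigl([\Phi y]_q^q+[\Phi x_B]_q^q+|b|^q\bigr),
\]
we obtain \eqref{eq:bulk} by taking first $L$ and then $n$ large.

We next treat the nodes of $R$. Fix $\lambda'\in(\lambda,\Lambda)$ and an integer $N$. For $1\le l\le N$, put
\begin{gather*}
D_l=\{i\in R:n^{(l-1)/N}\le i<n^{l/N}\},\\
r_l=q\min\{1,(l+1)/N\},\qquad Y_l(x)=[x]_{r_l,D_l},
\end{gather*}
and discard the empty sets. We have $\ell(q)\ge\Lambda$, and $\delta$ is uniformly continuous on $[0,2]\times[0,\alpha_+]$. Hence we can fix $N$ so that $\delta(r_l,\alpha_i)\ge\lambda'$ for all $l$, all $i\in D_l$, and large $n$. Since $r_l\le q$,
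\begin{equation}\label{eq:feedback}
[x_{D_l}]_q\le n^{-1/q}|D_l|^{1/r_l}Y_l(x)=o(1)Y_l(x).
\end{equation}
For $l=N$, the last step uses $|R|=o(n)$.

By Lemma~\ref{lem:couple}(a), $E\Phi_{ij}\le C_t/n$ for $j\ne i$, so Jensen's inequality gives $E|\sum_{j\ne i}\Phi_{ij}x_j|^q\le C_t[x]_q^q$. By Lemma~\ref{lem:couple}(c) and \eqref{eq:sigma}, $E\Phi_{ii}^{r_l}\le e^{-r_l\lambda't}+o(1)$ for $i\in D_l$. Therefore, for large $n$,
\begin{equation}\label{eq:rare}
EY_l(\Phi x)^{r_l}\le3e^{-r_l\lambda't}Y_l(x)^{r_l}+C_t[x]_q^{r_l}.
\end{equation}

Let $p=q/N$. Jensen's inequality and \eqref{eq:bulk}--\eqref{eq:rare} yield
\begin{align*}
E[\Phi x]_q^p&\le C(1+t)^4e^{-p\Lambda t}[x]_q^p+o(1)\sum_lY_l(x)^p,\\
EY_l(\Phi x)^p&\le3e^{-p\lambda't}Y_l(x)^p+C_t[x]_q^p .
\end{align*}
Fix $t$ so that the first coefficient in each line is at most $e^{-p\lambda t}/2$. Then fix $\eta>0$ with $\eta NC_t\le e^{-p\lambda t}/2$. For large $n$, the function $V(x)=[x]_q^p+\eta\sum_lY_l(x)^p$ satisfies
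\[
EV(\Phi_tx)\le e^{-p\lambda t}V(x)\quad\text{for all }x\perp\one .
\]
Iteration and the Borel--Cantelli lemma prove the assertion along multiples of $t$. This suffices because $\norm{\Phi_sx}$ is nonincreasing in $s$.
\end{proof}

\subsection{Lower Bound on the Disagreement}

The difficulty in the opposite direction is that values of different signs can cancel. We show that large values in a peaked state rarely meet, and we apply \eqref{eq:kr} to all other states.

\begin{proposition}
Let $\lambda_0>\Lambda$. For large $n$ and every nonzero $x\perp\one$, almost surely $\liminf_{t\to\infty}t^{-1}\log\norm{\Phi_tx}\ge-\lambda_0$.
\end{proposition}

\begin{proof}
Fix $\Lambda<\lambda<\lambda_1<\lambda_0$.

\emph{Step 1: Choice of a potential.} We claim that there is $q\in(1,2]$ with $\max_{1\le p\le q}g(p)/p<\lambda$ for which one of the following holds:
\begin{itemize}
\item[(i)] $q=2$;
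\item[(ii)] $\limsup_n\delta(0,\alpha_1)<\lambda$;
\item[(iii)] there are $r>0$ and sets $D$ of nodes such that $|D|n^{-r/q}\to\infty$ and, for large $n$, $\delta(r,\alpha_i)\le\lambda$ on $D$.
\end{itemize}
If $q=2$ is not admissible, let $q_1>1$ be the smallest solution of $g(q_1)/q_1=\lambda$. Then $\ell(q_1)\le\Lambda$ by \eqref{eq:Lambda}. For $q$ slightly below $q_1$, there is thus a point $(\theta,\alpha)\in\mathcal P$ with $\delta(q\theta,\alpha)<\lambda$. Choose nodes $i_n=n^{\theta+o(1)}$ with $\alpha_{i_n}\to\alpha$. If $\theta=0$, then (ii) holds because $\alpha_1\le\alpha_{i_n}$. Otherwise (iii) holds with $D=\{1,\dots,i_n\}$ and $r$ slightly below $q\theta$.

Fix one such case. Let $Y(x)$ equal $0$, $|x_1|$, or $[x]_{r,D}$ in cases (i), (ii), and (iii), respectively, and define
\[
V(x)=\max\{[x]_q,\ Y(x)\}.
\]
To each $x\neq0$ we attach a probability vector $\pi$. If $V(x)=[x]_q$, let $\pi_i$ be proportional to $|x_i|^q$. Otherwise let $\pi=e_1$ in case (ii), and let $\pi_i$ be proportional to $|x_i|^r$ on $D$ and zero elsewhere in case (iii). In this last situation $|x_i|\le n^{1/q}[x]_q\le n^{1/q}Y(x)$, so that
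\begin{equation}\label{eq:diffuse}
\max_i\pi_i\le n^{r/q}/|D|\to0.
\end{equation}

\emph{Step 2: Control of large losses.} We show that
\begin{equation}\label{eq:ui}
E\bigl[V(x)/V(\Phi_tx)\bigr]\le e^{Ct}.
\end{equation}
Let $\rho_S=V(x)/V(W_Sx)$. It suffices to bound the sum of $(\rho_S-1)^+$, weighted by the rates of the stars, by a constant. Each arrival then multiplies the mean of $1/V$ by at most $1+C/n$, and the number of arrivals is Poisson with mean $nt$.

If $V(x)=[x]_q$, the invertibility of $w$ gives
\[
[W_Sx]_q^q\ge\bigl(1-(1-c)\pi(S)\bigr)[x]_q^q.
\]
If $V(x)>[x]_q$ in case (iii), then $Y(W_Sx)^r\ge(1-\pi(S))Y(x)^r$, and $\pi(S)\to0$ by \eqref{eq:diffuse}. In both situations $\rho_S\le1+C\pi(S)$. This suffices, because each node is hit at a bounded rate.

If $V(x)=|x_1|$ in case (ii), only stars containing node $1$ matter. They have $\rho_S\le2/\omega$ unless they contain another node $j$ with $|x_j|>\omega|x_1|/2$. There are at most $Cn[x]_1/|x_1|$ such nodes, so the exceptional stars have total rate at most $C[x]_1/|x_1|$. They satisfy $\rho_S\le|x_1|/[W_Sx]_1\le C|x_1|/[x]_1$. This proves \eqref{eq:ui}.

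Now fix a small $\epsilon>0$. In the next two steps, we find $t_1,t_2\ge1$ such that, for large $n$, every nonzero $x\perp\one$ has a time $t\in\{t_1,t_2\}$ with
\begin{equation}\label{eq:block}
P\bigl(V(\Phi_tx)\ge e^{-\lambda_1t}V(x)\bigr)\ge1-6\epsilon.
\end{equation}
We choose $t_1$, a threshold $M>4$, and $t_2$, in this order.

\emph{Step 3: Peaked states.} Suppose that $V=V(x)\ge M[x]_1$. Call $j$ \emph{large} if $|x_j|\ge V/2$. The large nodes have $\pi$-mass at least $1-2^{-q}$, $1$, or $1-2^{-r}$, according to the definition of $\pi$. Call a large node $j$ \emph{good} if
\begin{itemize}
\item $U_j\cap U_l=\emptyset$ for every $l\ne j$ with $|x_l|>V/\sqrt M$, and
\item $\Phi_{ij}\ge4/\sqrt M$ for every $i\in U_j$.
\end{itemize}
There are at most $n/\sqrt M$ such nodes $l$. For fixed $t$, Lemma~\ref{lem:couple}(a),(c) thus shows that a large node is good with probability arbitrarily close to one, once $M$ and $n$ are large. The clusters of good nodes are disjoint. For good $j$ and $i\in U_j$,
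\begin{equation}\label{eq:nocancel}
|(\Phi x)_i|\ge\Phi_{ij}|x_j|-V/\sqrt M\ge\Phi_{ij}|x_j|/2.
\end{equation}

Suppose that $V=[x]_q$. By Lemma~\ref{lem:lower}, for suitable arbitrarily large $t$, each large $j$ is good and satisfies $\sum_i\Phi_{ij}^q\ge e^{-q\lambda t}$ with probability at least $1-3\epsilon$. By Markov's inequality, with probability at least $1-6\epsilon$ these nodes carry half of the $\pi$-mass of the large nodes. Then \eqref{eq:nocancel} gives $[\Phi x]_q\ge ce^{-\lambda t}V$.

Suppose that $V>[x]_q$. In case (ii), equations \eqref{eq:sigma} and \eqref{eq:nocancel} give $Y(\Phi x)\ge e^{-\lambda t}V/2$ with probability at least $1-3\epsilon$, for large $t$. In case (iii), put $f_i(y)=\min\{1,|y/x_i|^r\}$ for large $i\in D$, and $f_i=0$ otherwise. For these large nodes, \eqref{eq:sigma} and \eqref{eq:nocancel} give
\[
Ef_i((\Phi x)_i)\ge2^{-r-1}e^{-r\lambda t}
\]
once $M$ and $n$ are large. We have $Y(\Phi x)^r\ge V^r\sum\pi_if_i((\Phi x)_i)$. Lemma~\ref{lem:couple}(b) and \eqref{eq:diffuse} therefore give $Y(\Phi x)\ge ce^{-\lambda t}V$ with probability $1-o(1)$.

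The constants $c$ here do not depend on $t$ or $M$. Choosing $t_1$ large, and then $M$, proves \eqref{eq:block} for peaked states.

\emph{Step 4: Remaining states.} Suppose that $V(x)<M[x]_1$, and normalize $[x]_1=1$. For a uniform node $J$, the positive and negative parts of $x_J$ both have mean $1/2$, while $E|x_J|^q\le M^q$. By H\"older's inequality, each of the events $x_J\ge1/4$ and $x_J\le-1/4$ has probability at least $c_M$. Thus $Q(x_J,1/4)\le1-c_M$.

Start the branching process from the label $(\alpha_i,i)$, and put $X=\sum_vA_vx_{J_v}$ at time $t$. Let $\mathcal G$ be generated by everything except the labels of the fresh particles. For $\mathcal G$-measurable $h>0$, inequality \eqref{eq:kr} with lengths $h/4$ and $\min\{A_v,h\}/4$ gives
\begin{equation}\label{eq:anti}
P\Bigl(|X|\le\frac h8\Bigm|\mathcal G\Bigr)\le C_M\Bigl(\sum_{v\text{ fresh}}\min\{1,A_v/h\}^2\Bigr)^{-1/2}.
\end{equation}
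Fix $N$ with $C_MN^{-1/2}\le\epsilon$.

In case (i), take $h=e^{-\lambda t}$ and apply Lemma~\ref{lem:lower} with $q=2$. For suitable arbitrarily large $t$ and large $n$, each coordinate of $\Phi x$ exceeds $h/8$ in modulus with probability at least $1-3\epsilon$. With probability at least $1-6\epsilon$, half of the coordinates do so, and then $[\Phi x]_2\ge ce^{-\lambda t}$.

In cases (ii) and (iii), apply (F) to the root at time $t-u$, and take $h=b\sigma_{t-u}$ in \eqref{eq:anti}. This gives
\[
P\bigl(|X|>b\sigma_{t-u}/8\bigm|\sigma_{t-u}\bigr)\ge1-2\epsilon,
\]
where $u$ and $b$ do not depend on $t$. In case (ii), it follows from \eqref{eq:sigma} that $Y(\Phi x)\ge be^{-\lambda t}/8$ with probability at least $1-3\epsilon$, for large $t$ and $n$. In case (iii), it follows that, for $i\in D$ and large $n$,
\[
E\min\{1,|(\Phi x)_i|^r\}\ge c_{M,\epsilon}e^{-r\lambda t}.
\]
Since $|D|\to\infty$, Lemma~\ref{lem:couple}(b) with uniform weights on $D$ gives $Y(\Phi x)\ge c_{M,\epsilon}e^{-\lambda t}$ with probability $1-o(1)$.

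The prefactors do not depend on $t$, and $V(x)<M$. A large $t_2$ therefore gives \eqref{eq:block} for these states.

\emph{Step 5: Iteration.} Divide time into successive blocks, choosing the length $T_k\in\{t_1,t_2\}$ from the current state according to \eqref{eq:block}. Let $\xi_k$ be the positive part of the decrease of $\log V$ in block $k$. Given the past, \eqref{eq:ui} bounds the second moment of $\xi_k$ by $CT_k^2$, where $C$ does not depend on $\epsilon$. By \eqref{eq:block} and the Cauchy--Schwarz inequality, its conditional mean is at most $(\lambda_1+C\sqrt\epsilon)T_k$. The strong law for martingale differences with bounded variances gives
\[
\limsup_{K\to\infty}\frac{\sum_{k\le K}\xi_k}{\sum_{k\le K}T_k}\le\lambda_1+C\sqrt\epsilon
\]
almost surely. The right-hand side is below $\lambda_0$ for small $\epsilon$. Since $V(x)\le\norm x$ and $\norm{\Phi_tx}$ is nonincreasing, the proposition follows.
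\end{proof}

\section{Example}\label{sec:example}

In this section, we evaluate \eqref{eq:Lambda} for pairwise contacts and complete the proof of Corollary~\ref{cor:two}. Let $m=1$ and $u=w_{01}=(1-e^{-2\Delta t})/2$, so that $h_0=h_1=2u(1-u)$. Define
\[
\tau(q)=1-u^q-(1-u)^q.
\]
This function is strictly concave. The inequality $-\log y\ge1-y$ gives $\tau'(2)\ge u(1-u)=\tau(2)/2$. Hence $q\tau'(q)-\tau(q)>0$ on $[1,2)$, so $\tau(q)/q$ is strictly increasing and
\begin{equation}\label{eq:tau}
\tau(q)\le qu(1-u),\qquad1\le q\le2.
\end{equation}

If all activities are equal, then $g=2\tau$ and $\Lambda=2u(1-u)$. Proposition~\ref{prop:gsp} gives $-\log\gsp\sim2\bar a\Lambda$, so \eqref{eq:otmas} is asymptotically exact.

Now let $0<\theta<1$. Give $\lceil n^\theta\rceil$ nodes relative activities tending to zero, and give all other nodes a common activity. The distribution $F$ is still the point mass at one, while
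\[
\mathcal P=([0,\theta]\times\{0\})\cup([\theta,1]\times\{1\}).
\]
By \eqref{eq:g}, the second segment does not affect \eqref{eq:Lambda}. Therefore
\begin{equation}\label{eq:ex}
\Lambda(\theta)=\max_{1\le q\le2}\min\Bigl\{\frac{2\tau(q)}q,\ \frac{1-(1-u)^{q\theta}}{q\theta}\Bigr\},
\end{equation}
whereas $-\log\gsp\sim2\bar au(1-u)$ for every $\theta$.

The first term in \eqref{eq:ex} increases strictly in $q$, and the second decreases strictly in $q\theta$. Thus $\Lambda(\theta)=2u(1-u)$ exactly when
\begin{equation}\label{eq:threshold}
1-(1-u)^{2\theta}\ge4\theta u(1-u),
\end{equation}
and $\Lambda(\theta)$ decreases strictly and continuously once \eqref{eq:threshold} fails. Under \eqref{eq:threshold}, the squared disagreement decays almost surely at the rate $\gsp^{2+o(1)}$. The condition holds for $\theta=1/4$ and $\Delta t=2$, because then $1-u<9/16$, so its left side exceeds $1/4\ge u(1-u)$. This proves the sharpness in Corollary~\ref{cor:two}.

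If we let $\Delta t\to\infty$ in these formulas, \eqref{eq:threshold} becomes $\theta\le1/2$. The exponent $2\Lambda(\theta)$ then equals $1$ up to $\theta=1/2$ and falls to $4/(3\log_23)\approx0.84$ as $\theta\to1$. The spectral bound gives $1/2$ throughout.

\section{Conclusion}

We have found the almost sure consensus exponent of large sparse activity driven networks with fixed star size, fixed switching period, and bounded relative activities. It depends on both the activity distribution and the number of exceptionally passive nodes on the scale $n^\theta$. Asymptotically it lies between one and two times the exponent of the spectral bound, and both ends are attained. Snapshots with several stars, unbounded relative activities, and the speed of convergence in $n$ are not covered by our results.

\appendix

We prove \eqref{eq:star}. For general $m$, let
\[
u=w_{01}=\frac{1-e^{-(m+1)\Delta t}}{m+1},
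\]
as computed in~\cite{Ogura}, and define $\tau$ from $u$ as in Section~\ref{sec:example}. The proof of \eqref{eq:tau} applies to every $u\in(0,1)$.

Row $0$ of $w$ is $(1-mu,u,\dots,u)$. Concavity of $y\mapsto1-(1-y)^q$ gives $S_0(q)\le m\tau(q)$. Row $1$ is $(u,(1-u)p)$ for a probability vector $p$ with $m$ entries. Put $T=1-\sum p_j^2\in[0,1]$. Since $\sum p_j^q\ge\sum p_j^2$,
\[
S_1(q)\le\tau(q)+(1-u)^qT,\qquad h_1=2u(1-u)+(1-u)^2T.
\]
Using $(1-u)^q\le1-u$, we find that $S_0(q)/m+S_1(q)-qh_1$ is at most
\begin{equation}\label{eq:app}
2\bigl(\tau(q)-qu(1-u)\bigr)+(1-u)\bigl(1-q(1-u)\bigr)T.
\end{equation}
The first term is nonpositive by \eqref{eq:tau}. The second is nonpositive if $q(1-u)\ge1$, and it vanishes if $m=1$.

In the remaining case, $u<1/3$ and $q(1-u)<1$. The derivative $\tau'(1)$ is the binary entropy of $u$, so
\[
\tau'(1)\le\log3-\tfrac23\log2<\tfrac23<1-u.
\]
Concavity gives $\tau(q)\le(q-1)(1-u)$. Together with $T\le1$, this bounds \eqref{eq:app} by $(1-u)(q(1-u)-1)<0$, which proves \eqref{eq:star}.

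\begin{thebibliography}{99}

\bibitem{Hatano} Y.~Hatano and M.~Mesbahi, ``Agreement over random networks,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.

\bibitem{Boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{Ogura} M.~Ogura, J.~Tagawa, and N.~Masuda, ``Distributed agreement on activity driven networks,'' arXiv:1801.07412, 2018.

\bibitem{Perra} N.~Perra, B.~Gon\c{c}alves, R.~Pastor-Satorras, and A.~Vespignani, ``Activity driven modeling of time varying networks,'' \emph{Sci. Rep.}, vol.~2, 2012.

\bibitem{Zino} L.~Zino, A.~Rizzo, and M.~Porfiri, ``Consensus over activity-driven networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, 2020.

\bibitem{Bajovic} D.~Bajovi\'c, J.~Xavier, J.~M.~F. Moura, and B.~Sinopoli, ``Consensus and products of random stochastic matrices: Exact rate for convergence in probability,'' arXiv:1202.6389, 2012.

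\bibitem{Fagnani} F.~Fagnani and S.~Zampieri, ``Randomized consensus algorithms over large scale networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, 2008.

\bibitem{Gerencser} B.~Gerencs\'er and L.~Gerencs\'er, ``Tight bounds on the convergence rate of generalized ratio consensus algorithms,'' arXiv:1901.11374, 2019.

\bibitem{Crane} E.~Crane and S.~Volkov, ``Gaussian consensus processes and their Lyapunov exponents,'' arXiv:2405.04951, 2024.

\bibitem{Spohn} B.~Derrida and H.~Spohn, ``Polymers on disordered trees, spin glasses, and traveling waves,'' \emph{J. Stat. Phys.}, vol.~51, 1988.

\bibitem{Cook} J.~Cook and B.~Derrida, ``Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights,'' \emph{J. Stat. Phys.}, vol.~61, 1990.

\bibitem{Kolesko} D.~Buraczewski, K.~Kolesko, and M.~Meiners, ``Self-similar solutions to kinetic-type evolution equations: Beyond the boundary case,'' arXiv:1909.00459, 2019.

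\bibitem{CDSZ} S.~Chatterjee, P.~Diaconis, A.~Sly, and L.~Zhang, ``A phase transition for repeated averages,'' \emph{Ann. Probab.}, vol.~50, 2022.

\bibitem{Caputo} P.~Caputo, M.~Quattropani, and F.~Sau, ``Repeated block averages: Entropic time and mixing profiles,'' arXiv:2407.16656, 2024.

\bibitem{Bahr} B.~von Bahr and C.-G. Esseen, ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.

\bibitem{Esseen} C.-G. Esseen, ``On the Kolmogorov--Rogozin inequality for the concentration function,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~5, 1966.

\bibitem{Biggins} J.~D. Biggins, ``Uniform convergence of martingales in the branching random walk,'' \emph{Ann. Probab.}, vol.~20, 1992.

\end{thebibliography}

\end{document}
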